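\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=0.9in, right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\lat}{\mathbb{L}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\wel}{\mathrm{Wealth}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\title{\textbf{A Complete Class of Potentials for Unconstrained Online Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm for unconstrained Online Linear Optimization (OLO) trades its cumulative loss against its regret to distant comparators, at all horizons at once. Zhang, Cutkosky and Paschalidis obtained one optimal trade-off from a special solution of a Partial Differential Equation (PDE). We describe the whole frontier. The convex, rotation-invariant potentials of their PDE obey a L\'evy--Khintchine formula, and its discrete-time version gives one algorithm for each measure on $[0,1]$. Our main theorem is that this class is complete. Take \emph{any} algorithm, in any dimension, with regret bound $R(T,u)$ and a cumulative loss bound $B(T)$ that grows no faster than a sublinear power. Then one member of the class keeps the loss bound and, for all $T$ and $u$, has regret at most $R(T,u)+O(B(T)+\norm{u}\sqrt{T}\log(2+z)/(1+z))$, where $z=R(T,u)/(\norm{u}\sqrt T)$. The order of the last term is optimal. Conversely, every member of the class is exactly Pareto optimal in one dimension, and is recovered from its loss bound by inverting a Laplace transform.
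\end{abstract}

\section{Introduction}

A learner with no bound on its parameter must decide how much to risk on the possibility that the right parameter is far from its initialization. The standard model of this decision is \emph{unconstrained Online Linear Optimization} (OLO). In round $t$, a deterministic algorithm outputs $x_t\in\R^d$, and an adversary answers with a gradient $g_t$ satisfying $\norm{g_t}\leq 1$. Performance is measured by
\begin{equation*}
\reg_T(u)=\sum_{t=1}^T\inner{g_t}{x_t-u},
\end{equation*}
and neither the horizon $T$ nor the comparator $u\in\R^d$ is known. A guarantee is therefore a function of $(T,u)$, and no single function is best. We call a bound on the cumulative loss $\reg_T(0)$ a \emph{budget}.

Most algorithms for this problem come from a potential function. Zhang, Cutkosky and Paschalidis \cite{zcp} proposed to look for potentials among the solutions of
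\begin{equation}\label{eq:pde}
\nabla_t\bar V=-\tfrac12\max\{\lambda_{\max}(\nabla_{SS}\bar V),0\}.
\end{equation}
A self-similar ansatz led them to an algorithm which, for any $C>0$, guarantees
\begin{equation}\label{eq:zcp}
\reg_T(u)\leq C\sqrt T+\norm{u}\sqrt{2T}\left[\sqrt{\log\left(1+\frac{\norm u}{\sqrt2C}\right)}+2\right].
\end{equation}
They also proved that under the budget $C\sqrt T$, the constant $\sqrt2$ is optimal as $T\to\infty$ and then $\norm u\to\infty$.

Two questions remain. The first is raised in their conclusion: (\ref{eq:pde}) has no boundary condition, so how should one choose a solution, and can the choice be automated? The second is whether the framework misses anything. A general algorithm may use the entire history, favor some directions, and favor some horizons. Could such an algorithm achieve a trade-off that no potential of this kind comes close to? For a fixed horizon in one dimension, a theorem of Cover \cite{cover} lists all achievable bounds. We seek a comparable description of anytime bounds.

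\subsection{Result and contribution}

To each finite measure $\mu$ on $[0,1]$ we attach a potential $V_\mu$, which mixes constant-fraction bettors under the possibly improper prior $\mu(d\beta)/\beta^2$. It induces an algorithm in every dimension (Algorithm~\ref{alg}).
\begin{itemize}
\item Our main result is that this class is complete (Theorem~\ref{thm:olo}). Suppose that some algorithm has regret bound $R(T,u)$ and a nondecreasing budget $B(T)$, with $B(T)/T^\gamma$ nonincreasing for some $\gamma<1$. Then a single $\mu$ has budget $B$ and guarantees, for all $T$ and $u$,
\begin{equation}\label{eq:main}
\reg_T(u)\leq R(T,u)+KB(T)+\norm u\sqrt T\,\frac{2\log(1+z)+K}{1+z},\qquad z=\frac{R(T,u)}{\norm u\sqrt T},
\end{equation}
where $K$ depends only on $\gamma$. Nothing is assumed about $R$. The last term is always $O(\norm u\sqrt T)$, and it is $o(\norm u\sqrt T)$ as $z\to\infty$. If $R$ depends on $u$ only through $\norm u$, the coefficient $2$ becomes $1$, and $1$ is optimal. The theorem fails for linear budgets.

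\item We identify the missing boundary condition. Convex potentials are classified by a L\'evy--Khintchine formula (Theorem~\ref{thm:lk}), and a symmetric potential is determined by its budget, which can be any Bernstein function. In one dimension the resulting trade-off is exactly Pareto optimal, even among algorithms that are told $|u|$ (Theorem~\ref{thm:exact}).

\item Completeness lets any guarantee inherit the properties of mixtures. Every regret bound as above has a gradient-adaptive version with the same leading term (Corollary~\ref{cor:adaptive}). Every time-uniform boundary that the simple random walk crosses with small probability is recovered, up to a lower order shift, by the method of mixtures (Corollary~\ref{cor:boundary}).
\end{itemize}

\subsection{Related work}

\paragraph{Trade-offs in OLO} Fixed-horizon trade-offs in one dimension are characterized in \cite{cover,ma}, and Zhang and Ramdas \cite{zr} recently realized them efficiently on an interval, up to an additive $O(\log T)$. Andoni and Panigrahy \cite{ap} studied the discounted setting through an ODE. The sharp anytime results that we know of concern bounds of one prescribed shape: the $\sqrt T$ bound for two experts by Harvey et al.\ \cite{hlpr}, and the leading constant in (\ref{eq:zcp}). Our Theorem~\ref{thm:exact} borrows from \cite{hlpr} the idea of stopping a random walk where the potential touches the target. Foster et al.\ \cite{frs15,frs18} reduce the achievability of a given bound to a martingale inequality, which must then be proved case by case. A gradient-adaptive version of (\ref{eq:zcp}), with leading constant arbitrarily close to $\sqrt2$, appears in \cite{zycp}.

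\paragraph{Method of mixtures} Mixtures of exponential martingales are classical in sequential analysis \cite{rs,howard} and in parameter-free learning \cite{op}. An improper prior with a compensating constant is used in \cite{kve}. Widder \cite{widder} represented the nonnegative solutions of the backward heat equation, and an integrated form of his theorem is used in mathematical finance \cite{mz}. Gong et al.\ \cite{gong} exploit a Laplace representation of the second derivative of the potential behind (\ref{eq:zcp}). Our classification is a short deduction in the same spirit.

Completeness does not follow from these representations, because the wealth of a general algorithm depends on the whole path. Admissible sequential tests are known to come from nonnegative martingales \cite{rrlk}, but those martingales need not be mixtures. Representing a boundary exactly by a mixture is the inverse problem for the method of images \cite{lerche}. The logarithmic term in (\ref{eq:main}) comes from the ``missing factor'' in Hoeffding's inequality \cite{talagrand}.

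\subsection{Notation}

$\norm\cdot$ is the Euclidean norm, $|\mu|$ is the total mass of a measure, and logarithms are natural. We write $X_t=\xi_1+\dots+\xi_t$ for the simple random walk and $\lat_t=\{-t,-t+2,\ldots,t\}$ for its support. For $\beta\in[-1,1]$ and real $|s|\leq t$, let
\begin{equation*}
M_\beta(t,s)=(1+\beta)^{(t+s)/2}(1-\beta)^{(t-s)/2},\qquad 0^0=1.
\end{equation*}
With $\beta=\tanh\lambda$ and $\kappa(\lambda)=\log\cosh\lambda$, this equals $L_\lambda(t,s)=\exp(\lambda s-t\kappa(\lambda))$.

\section{Betting, value functions and their classification}

\subsection{Coin-betting}

We use the betting language of \cite{mo,op,zcp}. The coins are $c_t=-g_t$, their sum is $S_t=\sum_{i\leq t}c_i$, and $\wel_T=\sum_{t\leq T}\inner{c_t}{x_t}$. Thus $\reg_T(u)=\inner u{S_T}-\wel_T$. A policy has budget $B$ if $\wel_T\geq-B(T)$ for all $T\in\N_+$ and all coins.

A \emph{value function} in the sense of \cite{zcp} satisfies $V(0,0)=0$ and $V(t,S)=\min_x\max_{\norm c\leq1}[V(t+1,S+c)-\inner cx]$. The PDE (\ref{eq:pde}) is the scaling limit of this recursion. When $d=1$ and $V$ is convex in $S$, the recursion reads
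\begin{equation}\label{eq:avg}
V(t,s)=\tfrac12\left[V(t+1,s+1)+V(t+1,s-1)\right].
\end{equation}

\subsection{All convex potentials}

Both equations can be solved without an ansatz. The proof is in Appendix~\ref{app:lk}. In all three integrals of this section and the next, the integrand is defined by continuity to be $(s^2-t)/2$ at $\beta=0$ or $\lambda=0$.

\begin{theorem}\label{thm:lk}\leavevmode
\begin{enumerate}
\item A function $V$ on $\{(t,s):t\in\N,\,s\in\lat_t\}$ is convex in $s$, vanishes at $(0,0)$ and satisfies (\ref{eq:avg}) if and only if
\begin{equation*}
V(t,s)=as+\int_{[-1,1]}\frac{M_\beta(t,s)-1-\beta s}{\beta^2}\,\mu(d\beta)
\end{equation*}
for some $a\in\R$ and finite measure $\mu$. The pair $(a,\mu)$ is unique.
\item Let $\bar V\in C^2((0,\infty)\times\R^d)$ be convex in $S$ and solve (\ref{eq:pde}). If $d\geq2$, assume it is rotation invariant. Then along any line through the origin,
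\begin{equation*}
\bar V(t,s)=a_0+as+\int_\R\frac{e^{\lambda s-\lambda^2t/2}-(1+\lambda s)\mathbf 1\{|\lambda|\leq1\}}{\lambda^2}\,\mu(d\lambda)
\end{equation*}
for some $a_0,a\in\R$ and nonnegative measure $\mu$.
\end{enumerate}
\end{theorem}

These have the form of the L\'evy--Khintchine formula, with a drift $a$, a Gaussian part $\mu(\{0\})$, and a L\'evy measure $\mu(d\lambda)/\lambda^2$.

\section{Analysis of mixture policies}

\subsection{Policy class}

We keep the even potentials from the first part of Theorem~\ref{thm:lk}. For a finite measure $\mu$ on $[0,1]$ and real $|s|\leq t$, define
\begin{equation}\label{eq:V}
V_\mu(t,s)=\int_{[0,1]}\frac{\frac12[M_\beta(t,s)+M_{-\beta}(t,s)]-1}{\beta^2}\,\mu(d\beta),\qquad B_\mu(t)=-V_\mu(t,0).
\end{equation}

\begin{algorithm}[ht]
\caption{Mixture policy in $\R^d$.\label{alg}}
\begin{algorithmic}[1]
\REQUIRE A finite measure $\mu$ on $[0,1]$. Set $S_0=0$.
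\FOR{$t=1,2,\ldots$}
\STATE Output $x_t=\frac12\left[V_\mu(t,\norm{S_{t-1}}+1)-V_\mu(t,\norm{S_{t-1}}-1)\right]S_{t-1}/\norm{S_{t-1}}$, or $x_t=0$ if $S_{t-1}=0$.
\STATE Receive $g_t$ and set $S_t=S_{t-1}-g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

These potentials need no individual verification. They incur neither a discretization error nor an overhead from the dimension (Appendix~\ref{app:policy}).

\begin{lemma}\label{lem:wealth}
Algorithm~\ref{alg} guarantees $\wel_T\geq V_\mu(T,\norm{S_T})$, with equality if $d=1$ and all coins are $\pm1$. Hence it has budget $B_\mu$, and
\begin{equation*}
\reg_T(u)\leq R_\mu(T,\norm u):=\sup_{0\leq s\leq T}\left[\norm us-V_\mu(T,s)\right].
\end{equation*}
\end{lemma}

\subsection{Example}

\paragraph{Known potentials.} An atom at $0$ gives gradient descent. If $\mu(d\beta)/\beta^2$ is the arcsine law $2\,d\beta/(\pi\sqrt{1-\beta^2})$, then $1+V_\mu$ is the Krichevsky--Trofimov (KT) potential \cite{op}. In continuous time, the potential behind (\ref{eq:zcp}) has $\mu(d\lambda)=C\,d\lambda/\sqrt{2\pi}$, so its L\'evy measure is that of a Cauchy process. Its exact discrete counterpart takes $\mu$ itself to be the arcsine law. Then $B_\mu(2n)=\E|X_{2n}|$, and the second difference of $V_\mu$ is the KT potential. This explains the identity $\nabla_{SS}\bar V_{1/2}=\bar V_{-1/2}$ observed in \cite{zcp}.

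\paragraph{From a budget to a potential.} Substituting $e^{-x}=\sqrt{1-\beta^2}$ in (\ref{eq:V}) gives, for $t>0$,
\begin{equation*}
B_\mu(t)=\mu(\{1\})+\tfrac12\mu(\{0\})\,t+\int_0^\infty(1-e^{-xt})\,\Pi(dx),
\end{equation*}
where $\Pi$ is the image of $\mu(d\beta)/\beta^2$ on $(0,1)$. This is the canonical representation of a \emph{Bernstein function}, that is, a nonnegative function with completely monotone derivative \cite[Theorem~3.2]{ssv}. So every Bernstein function, such as $T^\alpha$ with $\alpha\in(0,1]$ or $\log(1+T)$, is the budget of exactly one $\mu$, found by Laplace inversion.

\subsection{Optimality of Algorithm~\ref{alg}}

For $d=1$, let $R^\lat_\mu(T,v)=\max_{s\in\lat_T}[vs-V_\mu(T,s)]$. The next theorem, proved in Appendix~\ref{app:policy}, has no error term.

\begin{theorem}\label{thm:exact}
Let $d=1$. If each $V_\mu(t,\cdot)$ is replaced by its linear interpolation on $\lat_t$, Algorithm~\ref{alg} guarantees $\reg_T(v)\leq R^\lat_\mu(T,v)$ for all $T$ and $v$. Conversely, fix any $u>0$ with $u\geq|\mu|$. If an algorithm guarantees this bound for all $T$ and the three comparators $v\in\{-u,0,u\}$, then its worst-case regret equals $R^\lat_\mu(T,v)$ for all $T$ and these $v$.
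\end{theorem}

Thus a competitor with the same budget cannot improve the regret against $\pm u$ at one horizon without worsening it at another, even if it ignores all other comparators.

\subsection{Completeness of Algorithm~\ref{alg}}

We now compare the class with arbitrary policies.

\begin{definition}
For $\gamma\in(0,1)$, a function $B:[1,\infty)\to(0,\infty)$ is a \emph{$\gamma$-budget} if $B(t)$ is nondecreasing and $B(t)/t^\gamma$ is nonincreasing. A \emph{promise} of a policy is a tuple $(T,e,s,h)$, with $\norm e=1$ and $s\geq0$, such that $\wel_T\geq h$ whenever $\inner e{S_T}\geq s$. We call $e$ its direction.
\end{definition}

Constant budgets are included. Given a constant $K$, write
\begin{equation*}
\Delta_p(T,z)=\sqrt T\,\frac{p\log(1+z)+K}{1+z},\qquad p\in\{1,2\}.
\end{equation*}

\begin{theorem}\label{thm:bet}
For each $\gamma\in(0,1)$ there is $K\geq2$ with the following property. For any $d$ and any policy with a $\gamma$-budget $B$, there is a finite measure $\mu$ such that $B_\mu\leq B$ and every promise $(T,e,s,h)$ of the policy satisfies
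\begin{equation*}
V_\mu(T,y)\geq h-KB(T)\qquad\text{whenever}\quad s+\Delta_2(T,s/\sqrt T)\leq y\leq T.
\end{equation*}
If only the promises with one fixed direction $e$ are to be matched, $\Delta_2$ can be replaced by $\Delta_1$. In that case the budget and the promises need only hold for coins in $\{-e,e\}$.
\end{theorem}

The proof is in Appendix~\ref{app:complete}, and its idea is as follows. Finding a cheap mixture that keeps a family of promises is a linear program. A dual solution puts weights on the promises, subject to one constraint for each biased coin. We read these weights as the probabilities with which a random walk stops to collect each promise. The danger is that an early stop preempts a later one. However, a walk conditioned to reach the later promise behaves like a biased coin, so the dual constraint bounds exactly this danger. A constant fraction of the dual value is therefore collected, and the policy must pay for it from its budget.

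The case of a constant budget gives a converse to the method of mixtures.

\begin{corollary}\label{cor:boundary}
Take $K$ from Theorem~\ref{thm:bet} with $\gamma=1/2$. Let $f:\N_+\to[0,\infty)$ be arbitrary, and suppose that $\alpha=\P(\exists T:X_T\geq f(T))$ lies in $(0,1/K)$. Then every martingale $Y$ in $\R^d$ with $Y_0=0$ and increments of norm at most $1$ satisfies
\begin{equation*}
\P\left(\exists T:\ \norm{Y_T}\geq f(T)+\Delta_1(T,f(T)/\sqrt T)\right)\leq\frac{\alpha}{1-K\alpha},
\end{equation*}
and this follows from Ville's inequality for a single mixture.
\end{corollary}

\section{A complete class for unconstrained OLO}

Here is our main result. The proofs for this section are in Appendix~\ref{app:olo}.

\begin{theorem}\label{thm:olo}
Let $B$ be a $\gamma$-budget, and take $K$ from Theorem~\ref{thm:bet}. Suppose that some algorithm on $\R^d$ guarantees $\reg_T(0)\leq B(T)$ and $\reg_T(u)\leq R(T,u)$ for all $T$ and $u$, where $R$ takes values in $[0,\infty]$. Then there is a finite measure $\mu$ for which Algorithm~\ref{alg} has budget $B$ and, for all $T$ and $u\neq0$ with $R(T,u)<\infty$,
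\begin{equation*}
\reg_T(u)\leq R_\mu(T,\norm u)\leq R(T,u)+KB(T)+\norm u\,\Delta_2\left(T,\frac{R(T,u)}{\norm u\sqrt T}\right).
\end{equation*}
If $R$ depends on $u$ only through $\norm u$, then $\Delta_2$ can be replaced by $\Delta_1$.
\end{theorem}

The theorem has two implications for algorithm design.
\begin{enumerate}
\item We may take $R$ to be the exact worst-case regret of the competitor. So restarts, memory of the path and preferred directions cannot improve worst-case regret by more than the stated terms.
\item The required inequalities on $R_\mu$ and $B_\mu$ amount to linear constraints on $\mu$. For any proposed pair $(B,R)$, a solution of this linear system is an algorithm, and infeasibility proves that no algorithm achieves $(B,R)$.
\end{enumerate}

Neither the logarithmic term nor the restriction $\gamma<1$ can be removed.

\begin{theorem}\label{thm:sharp}
Let $d=1$.
\begin{enumerate}
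\item For $B\equiv1$, the last assertion of Theorem~\ref{thm:olo} is false if the coefficient of $\log(1+z)$ in $\Delta_1$ is lowered below $1$, whatever the value of $K$.
\item There is an algorithm with budget $B(T)=T$ and a regret bound $R$ such that, for every $\mu$, the worst-case regret of Algorithm~\ref{alg} is not $O(R(T,u)+B(T)+|u|\sqrt T)$.
\end{enumerate}
\end{theorem}

Finally, constant-fraction bettors adapt to small gradients. By Theorem~\ref{thm:olo}, the following therefore applies to every achievable bound with a $\gamma$-budget.

\begin{corollary}\label{cor:adaptive}
For every $\mu$ there is an algorithm on $\R^d$ such that, whenever $n,T\in\N_+$, $u\neq0$, $\sum_{t\leq n}\norm{g_t}^2\leq T$ and $R_\mu(T,\norm u)\leq\rho\leq\norm uT/8$,
\begin{equation*}
\reg_n(u)\leq\rho+B_\mu(T)+2\norm u\sqrt{2T}+\frac{24\rho^2}{\norm uT}.
\end{equation*}
\end{corollary}

If $\rho=z\norm u\sqrt T$, the last term is $24\norm uz^2$, which is of lower order when $z=o(\sqrt T)$.

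\section{Conclusion}

The value functions of \cite{zcp} suffice for anytime unconstrained OLO with polynomially sublinear budgets. Up to a constant multiple of the budget and a lower order term, choosing an algorithm is the same as choosing a measure on $[0,1]$, or equivalently a Bernstein function. Some questions remain.
\begin{itemize}
\item The constant $K$ produced by our proof is large. How small can it be?
\item Is the coefficient $2$ in $\Delta_2$ necessary for bounds that depend on the direction of $u$? We only show that it is at least $1$.
\item Is there an equally simple complete class for linear budgets, or for bounds that depend on the matrix $\sum_tg_tg_t^\top$?
\end{itemize}

\newpage
\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{app:lk} proves the classification, and Appendix~\ref{app:policy} analyzes Algorithm~\ref{alg}. Appendix~\ref{app:complete} contains the main argument, the proof of completeness. Appendix~\ref{app:olo} derives the results on OLO.

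\section{Detail on the classification}\label{app:lk}

\begin{proof}[Proof of Theorem~\ref{thm:lk}]
\emph{Part 1.} Each integrand is a polynomial in $\beta$, is convex in $s$, vanishes at $(0,0)$ and satisfies (\ref{eq:avg}). This gives one direction. For the other, let
\begin{equation*}
\mathcal DV(t,s)=\tfrac14\left[V(t+2,s+2)-2V(t+2,s)+V(t+2,s-2)\right],\qquad s\in\lat_t.
\end{equation*}
This function is nonnegative and satisfies (\ref{eq:avg}). So the weights $2^{-t}\mathcal DV(t,\sum_i\xi_i)$ form a consistent exchangeable family of finite measures on $\{\pm1\}^t$. By de Finetti's theorem, $\mathcal DV=\int M_\beta\,\mu(d\beta)$ for a unique finite $\mu$. Since $\mathcal DM_\beta=\beta^2M_\beta$, subtracting the stated integral from $V$ leaves a function that is affine in $s$ for each $t$. By (\ref{eq:avg}) and $V(0,0)=0$, it equals $as$.

\emph{Part 2.} Let $d\geq2$, and write $\bar V(t,S)=w(t,x)$ with $x=\norm S^2>0$. The Hessian has radial eigenvalue $2w_x+4xw_{xx}$ and tangential eigenvalue $2w_x$, both nonnegative. Hence (\ref{eq:pde}) reads
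\begin{equation*}
w_t+w_x+2x\max\{w_{xx},0\}=0.
\end{equation*}
On the open set $\{w_{xx}<0\}$, $w$ is locally a function of $x-t$, so $w_x$ and $w_{xx}$ are constant in the direction $(1,1)$. By continuity, the half-line in this direction from any point of the set stays in the set. Along it $2w_x+4xw_{xx}\to-\infty$, contradicting convexity. So $w_{xx}\geq0$, and the radial eigenvalue is the largest.

Thus, for every $d$, the restriction of $\bar V$ to a line through the origin solves $\bar V_t+\bar V_{ss}/2=0$. It is smooth, and $\bar V_{ss}$ is a nonnegative solution on $(0,\infty)\times\R$. Widder's theorem \cite{widder} says that every such solution is $\int e^{\lambda s-\lambda^2t/2}\mu(d\lambda)$ for a nonnegative measure $\mu$. The stated integral solves the equation and has this second derivative. The difference is a solution that is affine in $s$, so it does not depend on $t$.
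\end{proof}

\section{Detail on the mixture policy}\label{app:policy}

The function $V_\mu$ is even and satisfies (\ref{eq:avg}) for all real $|s|\leq t$. Moreover, $V_\mu(t,s)$ is \emph{convex and nondecreasing as a function of $s^2$}. Indeed, for $\beta<1$ we have $\frac12(M_\beta+M_{-\beta})=e^{-t\kappa(\lambda)}\cosh(\lambda s)$, a power series in $s^2$ with nonnegative coefficients. For $\beta=1$ and $t\geq1$ it is $2^{t-1}\mathbf 1\{s^2=t^2\}$. The next proof uses this property as in \cite{mo,op}.

\begin{proof}[Proof of Lemma~\ref{lem:wealth}]
Let $s=\norm{S_{t-1}}$ and $y=\inner{c_t}{S_{t-1}}/s\in[-1,1]$, with $y=0$ if $s=0$. Then
\begin{equation*}
\norm{S_t}^2\leq s^2+2sy+1=\tfrac{1+y}2(s+1)^2+\tfrac{1-y}2(s-1)^2.
\end{equation*}
Therefore
\begin{equation*}
V_\mu(t,\norm{S_t})\leq\tfrac{1+y}2V_\mu(t,s+1)+\tfrac{1-y}2V_\mu(t,s-1)=V_\mu(t-1,s)+\inner{c_t}{x_t},
\end{equation*}
with equality if $d=1$ and $c_t=\pm1$. Sum over $t$.
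\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $V=V_\mu$. Its interpolation is even, convex and satisfies (\ref{eq:avg}). The last display then holds for it by convexity in $s$, which gives the upper bound. For the converse, feed the competitor the coins $\xi_t$.

\paragraph{Step 1: the contact curve.} For $t\geq1$, the slope $\delta(t,s)=[V(t,s)-V(t,s-2)]/2$ is nondecreasing in $s$ and satisfies (\ref{eq:avg}). For odd $t$, $\delta(t,1)=0$. For even $t$,
\begin{equation*}
\delta(t,2)=V(t-2,0)-V(t,0)=\int(1-\beta^2)^{t/2-1}\mu(d\beta)\leq u.
\end{equation*}
Let $s_t$ be the largest $s\in\lat_t$ with $\delta(t,s)\leq u$. Then $s_t\geq1$, and $s_t$ attains the maximum in $R^\lat_\mu(t,u)$. By (\ref{eq:avg}), $\delta(t+1,s_t-1)\leq u$, and $\delta(t+1,s_t+3)>u$ if $s_t<t$. Hence $s_{t+1}=s_t\pm1$.

The process $N_t=\wel_t-V(t,X_t)$ is a martingale with $N_0=0$. The three assumed bounds give $N_t\geq0$ whenever $X_t\in\{-s_t,0,s_t\}$.

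\paragraph{Step 2: $N_t\geq0$ whenever $|X_t|\leq s_t$.} By symmetry, condition on a history with $0<X_t<s_t$. Let $\tau$ be the first later time $n$ with $X_n\in\{0,s_n\}$. The walk cannot jump over either curve. For even $n$, on $\{\tau>n\}$, the bound against $0$ and convexity in $s^2$ give
\begin{equation*}
N_n\geq V(n,0)-V(n,X_n)\geq-\frac{X_n^2}{s_n^2}\left[V(n,s_n)-V(n,0)\right]\geq-\frac{uX_n^2}{s_n}.
\end{equation*}
Optional stopping yields $N_t\geq-u\varepsilon_n$, where $\varepsilon_n=\E[X_n^2;\tau>n]/s_n$. It remains to show that $\liminf\varepsilon_n=0$ along even $n$.

Since $\tau$ is at most the hitting time of $0$, we have $\E[X_n^2;\tau>n]\leq X_t^2+\E[\tau\wedge n]=O(\sqrt n)$. This suffices if $s_n/\sqrt n$ is unbounded. Otherwise use $\varepsilon_n\leq\E[X_n;\tau>n]$. This quantity is $X_t$ times the probability that the walk conditioned to stay positive remains below the contact curve until time $n$. The conditioned walk steps up from $x$ with probability $(x+1)/(2x)\geq1/2$, so it dominates a simple random walk. By the law of the iterated logarithm it reaches the curve $s_n=O(\sqrt n)$ almost surely, and $\varepsilon_n\to0$.

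\paragraph{Step 3: equality.} Suppose $N_t=0$ after some history, and both of its extensions satisfy $|X_{t+1}|\leq s_{t+1}$. By Step 2 and the martingale property, $N_{t+1}=0$ on both. Apply this along the path $X_t=s_{t+1}-1$, $0\leq t<T$, which starts at $0$. We obtain a path with $X_T=s_T$ and $N_T=0$, on which $\reg_T(u)=R^\lat_\mu(T,u)$. The reflected path handles $-u$. The path $0,1,0,1,\ldots$ handles $v=0$, since $s_t\geq2$ for even $t$.
\end{proof}

\section{Detail on completeness}\label{app:complete}

Fix $p=2$, or $p=1$ if all promises have the same direction. The numbers $K_0,\ldots,K_3$ are absolute constants.

\subsection{Preliminary: Random walk bridges}

Let $\hat L(T,x)=\sup_\lambda L_\lambda(T,x)$. For $0\leq x<T$ the supremum is attained at $\lambda=\artanh(x/T)$, which is also the derivative of $\log\hat L(T,x)$ in $x$. Let $\P_\lambda$ be the law of i.i.d.\ signs with mean $\tanh\lambda$. On the first $T$ signs, its density with respect to $\P$ is $L_\lambda(T,X_T)$. For $x\in\lat_n$ with $0\leq x<n$, let $\P^{n,x}=\P(\cdot\mid X_n=x)$. We use three standard facts. In the last two, $\lambda=\artanh(x/n)$.

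\begin{itemize}
\item[(F1)] For $x\in\lat_T$, $\P(X_T=x)\geq1/(\sqrt{2T}\,\hat L(T,x))$. This is the usual entropy lower bound on a binomial coefficient.
\item[(F2)] If an event $H$ depends only on the first $\lfloor n/2\rfloor$ signs, or only on the last $\lfloor n/2\rfloor$, then $\P^{n,x}(H)\leq K_0\P_\lambda(H)$. Indeed, $\P^{n,x}=\P_\lambda(\cdot\mid X_n=x)$, so the ratio is at most $\max_y\P_\lambda(X_{\lceil n/2\rceil}=y)/\P_\lambda(X_n=x)$. The point $x$ is a mode of $X_n$ under $\P_\lambda$, and the largest atom of a binomial law with variance $v$ is $\Theta(1/\sqrt{1+v})$.
\item[(F3)] For $T\leq n$ and $T\tanh\lambda\leq y<T$, $\P^{n,x}(X_T\geq y)\leq L_\lambda(T,y)/\hat L(T,y)$. The same bound holds for $\P^{n,x}(X_T\leq y)$ when $0\leq y\leq T\tanh\lambda$. This is the Chernoff bound for sampling without replacement \cite[Theorems 1 and 4]{hoeffding}.
\end{itemize}

\subsection{The window of a promise}

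We use three further absolute constants $A,D,z_0\geq3$, fixed in Step 4 of the proof of Lemma~\ref{lem:key}. In particular, $z_0$ is large enough that $D+4+2\log z\leq z^2$ for all $z\geq z_0$. For a promise $(T,e,s,h)$ with $s>0$, put
\begin{equation*}
z=\frac s{\sqrt T},\qquad\theta=\frac sT,\qquad r=s+\frac{D+4+p\log z}\theta.
\end{equation*}
Call the promise \emph{regular} if $h>0$, $z\geq z_0$ and $r\leq T$. Then $\theta\leq1$, $T^{-1/2}\leq\theta$, and $r\leq2s$ because $1/\theta=s/z^2$.

Let $x^-$ be the least point of $\lat_T$ that is at least $s+D/\theta$, and let $x^+=x^-+2/\theta$. Then
\begin{equation}\label{eq:gap}
r-x^+\geq(p\log z)/\theta>0.
\end{equation}
The \emph{window} of the promise is the event $E=\{x^-\leq X_T\leq x^+\}$.

\begin{lemma}\label{lem:window}
Every regular promise satisfies the following.
\begin{enumerate}
\item $\P(E)\geq1/(K_1z\hat L(T,x^-))$.
\item If $n\geq T$, $x\in\lat_n$, $0\leq x<n$ and $\lambda=\artanh(x/n)$, then
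\begin{equation*}
\P^{n,x}(E)\leq K_2\,\P(E)\left[L_\lambda(T,r)+L_{\lambda+1/\sqrt n}(T,r)\right].
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} If $\theta\geq1/4$, apply (F1) at $x^-$ and use $\sqrt T=z/\theta\leq4z$. Otherwise, $\log\hat L(T,\cdot)$ has slope at most $\artanh(2\theta)\leq4\theta$ on the window, so $\hat L\leq e^8\hat L(T,x^-)$ there. The window contains at least $1/\theta=\sqrt T/z$ points of $\lat_T$. Sum (F1) over them.

\emph{Part 2.} If $T\leq n/2$, then (F2) gives $\P^{n,x}(E)\leq K_0\P_\lambda(E)\leq K_0\P(E)L_\lambda(T,r)$.

Suppose $T>n/2$, and let $y$ be the point of $[x^-,x^+]$ nearest to $T\tanh\lambda$. By (F3), monotonicity in $y$, and Part 1,
\begin{equation*}
\P^{n,x}(E)\leq\frac{L_\lambda(T,y)}{\hat L(T,y)}\leq\frac{L_\lambda(T,x^+)}{\hat L(T,x^-)}\leq K_1\P(E)\cdot zL_\lambda(T,x^+).
\end{equation*}
(If $y=T\tanh\lambda$, the first ratio is $1$.) If $\lambda\geq\theta$, then (\ref{eq:gap}) gives $zL_\lambda(T,x^+)\leq L_\lambda(T,r)$. Otherwise write $\lambda=\omega\theta$ with $\omega\in[0,1)$, and let $\delta=1/\sqrt n$. Since $\kappa(\lambda+\delta)-\kappa(\lambda)\leq\delta\lambda+\delta^2/2$,
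\begin{equation*}
\log\frac{L_{\lambda+\delta}(T,r)}{L_\lambda(T,x^+)}\geq\lambda(r-x^+)+\delta(s-T\lambda)-\frac12\geq\omega\log z+(1-\omega)\frac z{\sqrt2}-\frac12\geq\log z-\frac12.\qedhere
\end{equation*}
\end{proof}

\subsection{From promises to a measure}

\begin{lemma}\label{lem:key}
Consider a policy with a $\gamma$-budget $B$, and a family of its regular promises, indexed by $I$, with a common direction if $p=1$. Suppose that $\theta_I\leq\bar\theta$ and $B(\theta_I^{-2})\leq b$ for all $I$. Then there is a measure $\nu$ on $J=[0,\min\{1,3\bar\theta\}]$ with $|\nu|\leq K_3b$ such that
\begin{equation*}
\int M_\beta(T_I,r_I)\,\nu(d\beta)\geq h_I\quad\text{for all }I.
\end{equation*}
\end{lemma}

\begin{proof}
Each $M_\beta(T_I,r_I)$ is continuous in $\beta\in J$, and the measures on $J$ of mass at most $K_3b$ form a weakly compact set. So we may assume that the family is finite.

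For $a\in\{1/2,1/4,\ldots\}$, let \emph{class $a$} consist of the promises with $\theta\in(a,2a]$. Split the family into four parts according to $\log_2(1/a)$ modulo $4$. We can treat each part separately and add the four measures. So we may also assume that the values of $a$ for distinct nonempty classes differ by a factor of at least $16$. From now on, only nonempty classes are considered.

\paragraph{Step 1: duality.} Apply the minimax theorem to the kernel $M_\beta(T_I,r_I)/h_I$. It shows that the least feasible mass is the maximum of $\sum_Iy_Ih_I$ over weights $y_I\geq0$ satisfying
\begin{equation}\label{eq:dual}
\sum_Iy_IM_\beta(T_I,r_I)\leq1\quad\text{for all }\beta\in J.
\end{equation}
Fix such weights. We must show that $\sum_Iy_Ih_I=O(b)$. For any promise in the family, (\ref{eq:dual}) applies at $\beta=\tanh\lambda$ whenever $0\leq\lambda\leq\artanh(x^+/T)+T^{-1/2}$, because then $\tanh\lambda\leq2\theta+\theta$. All values of $\lambda$ at which we use (\ref{eq:dual}) are of this kind.

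\paragraph{Step 2: random activation.} Let $\varepsilon=\min\{1/(4K_1),1/(8K_2)\}$ and
\begin{equation*}
q_I=\frac{\varepsilon y_I}{\P(E_I)}\leq\frac14y_Iz_I\hat L(T_I,x_I^-).
\end{equation*}
Put $\lambda_I=\artanh(x_I^-/T_I)\geq\theta_I$.

If $p=1$, then (\ref{eq:gap}) gives $L_{\lambda_I}(T_I,r_I)\geq z_I\hat L(T_I,x_I^-)$, so $q_I\leq1$ by (\ref{eq:dual}). Declare each promise \emph{active} independently with probability $q_I$.

If $p=2$, consider a promise in class $a$ and $\lambda\in[\lambda_I,\lambda_I+T_I^{-1/2}]$. Since $\kappa''\leq1$, we have $L_\lambda(T_I,x_I^-)\geq e^{-1/2}\hat L(T_I,x_I^-)$. Since $r_I-x_I^-\geq(2+2\log z_I)/\theta_I$, it follows that
\begin{equation*}
L_\lambda(T_I,r_I)\geq e^{-1/2}\hat L(T_I,x_I^-)\,z_I^2\,e^{\lambda/(2a)}.
\end{equation*}
Integrate (\ref{eq:dual}) against the density $(2a)^{-1}e^{-\lambda/(2a)}$ on $\{\lambda:\tanh\lambda\in J\}$, and use $a\sqrt{T_I}\leq z_I$. This gives
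\begin{equation*}
\sum_{I\text{ in class }a}y_Iz_I\hat L(T_I,x_I^-)\leq2\sqrt e<4.
\end{equation*}
So the $q_I$ sum to at most $1$ in each class. Independently in each class, activate at most one promise, choosing $I$ with probability $q_I$.

In both cases, the active promises of class $a$ share a direction $e_a$. (For $p=1$, always let $e_a$ be the common direction. For $p=2$, choose it arbitrarily if no promise is active.) Also, $\P(I'\text{ active}\mid I\text{ active})\leq q_{I'}$ for $I'\neq I$.

\paragraph{Step 3: the adversary.} Draw fair signs $\xi_t$, independent of the activations, and let
\begin{equation*}
\sigma_a=\min\{t\geq1:X_t\leq at/2-A/a\}.
\end{equation*}
These times are nonincreasing in $a$. By Wald's identity,
\begin{equation}\label{eq:wald}
\E_\lambda\sigma_a\leq\frac{A/a+2}{a/4}\leq\frac{4(A+1)}{a^2}\qquad\text{if }0\leq\tanh\lambda\leq a/4.
\end{equation}
In round $t$ the adversary plays $c_t=\xi_te_{a(t)}$, where $a(t)$ is the largest class with $\sigma_a\geq t$. This direction is determined before $\xi_t$ is drawn, so the wealth is a martingale.

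Let $a_0$ be the smallest class. Stop the game at the time $\tau$ that is the least of $\sigma_{a_0}$, $\max_IT_I$, and all $T_I$ for which $I$ is active and $E_I$ occurs.

Consider a promise $I=(T,e,s,h)$ in class $a$. Let $\sigma'=\sigma_{a'}$ for the next larger class $a'$, with $\sigma'=0$ if there is none, and let
\begin{equation*}
Z=\sum_{t\leq\sigma'}\left(1-\inner e{e_{a(t)}}\right)\xi_t.
\end{equation*}
Say that $I$ is \emph{collected} if it is active, $E_I$ occurs, and both of the following hold:
\begin{itemize}
\item[(i)] $\sigma_a>T$, $\sigma'\leq T/2$ and $Z\leq D/\theta$;
\item[(ii)] there is no other active $I'$ with $T_{I'}\leq T$ for which $E_{I'}$ occurs.
\end{itemize}
In that case $\tau=T$ and $\inner e{S_T}=X_T-Z\geq s$, so $\wel_\tau\geq h$. By (ii), at most one promise is collected.

\paragraph{Step 4: the probability of collection.} Condition on $I$ being active and on $X_T=x$, for some $x$ in its window. Let $m=x/T\in[\theta,2\theta]$ and $\lambda=\artanh m$.

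By Lemma~\ref{lem:window} and (\ref{eq:dual}), condition (ii) fails with probability at most
\begin{equation*}
\sum_{I':T_{I'}\leq T}q_{I'}\P^{T,x}(E_{I'})\leq\varepsilon K_2\sum_{I'}y_{I'}\left[L_\lambda(T_{I'},r_{I'})+L_{\lambda+1/\sqrt T}(T_{I'},r_{I'})\right]\leq2\varepsilon K_2\leq\frac14.
\end{equation*}

For (i), condition further on all activations. Its failure is covered by the following four events. Each depends only on the first $\lfloor T/2\rfloor$ signs or only on the last $\lfloor T/2\rfloor$, and we bound its probability under $\P_\lambda$.
\begin{itemize}
\item $\sigma_a\leq T/2$. Since $m\geq a$, Hoeffding's lemma shows that $\exp(a(at/2-X_t))$ is a supermartingale. By Ville's inequality the probability is at most $e^{-A}$.
\item For some $k<T/2$, the last $k$ signs sum to at least $mk+s/4$. Given $X_T=mT$, this event covers $T/2<\sigma_a\leq T$, since then $X_t\leq mt/2$ for some $t\in(T/2,T]$. By Kolmogorov's inequality the probability is at most $8/z^2$.
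\item $\sigma'>T/2$. We have $a'\geq16a\geq8\theta\geq4m$, so (\ref{eq:wald}) gives $\E_\lambda\sigma'\leq(A+1)/\theta^2$. The probability is at most $2(A+1)/z^2$.
\item $\sigma'\leq T/2$ and $Z>D/\theta$. The coefficients in $Z$ are predictable and lie in $[0,2]$. Separating drift and martingale parts, $\E_\lambda|Z|\leq2m\E_\lambda\sigma'+2\sqrt{\E_\lambda\sigma'}\leq6(A+1)/\theta$. The probability is at most $6(A+1)/D$.
\end{itemize}
By (F2), condition (i) fails with conditional probability at most
\begin{equation*}
K_0\left[e^{-A}+\frac{6(A+1)}D+\frac{2A+10}{z_0^2}\right].
\end{equation*}
Choose $A$, then $D$, then $z_0$ so that this is at most $1/4$. We conclude that
\begin{equation*}
\P(I\text{ is collected})\geq\tfrac12q_I\P(E_I)=\tfrac12\varepsilon y_I.
\end{equation*}

\paragraph{Step 5: optional stopping.} The time $\tau$ is bounded, and $\wel_\tau\geq-B(\sigma_{a_0})$ always. Therefore
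\begin{equation*}
0=\E\,\wel_\tau\geq\frac\varepsilon2\sum_Iy_Ih_I-\E B(\sigma_{a_0}).
\end{equation*}
Let $t=\theta^{-2}$ for a promise in class $a_0$. Then $B(\sigma_{a_0})\leq B(t)(1+\sigma_{a_0}/t)$, and $\E\sigma_{a_0}\leq16(A+1)t$ by (\ref{eq:wald}). Since $B(t)\leq b$, we get $\sum_Iy_Ih_I\leq2(16A+17)b/\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bet}}

\paragraph{Step 1: the measure.} Let $b_k=2^kB(1)$ for $k\geq0$. Group $k$ consists of the regular promises with $B(\theta^{-2})\in[b_k,2b_k)$, and we ignore empty groups. Let $t_k$ be the infimum of $\theta^{-2}$ over group $k$. A $\gamma$-budget is continuous, so $B(t_k)\geq b_k$.

Lemma~\ref{lem:key} gives a measure $\nu_k$ for group $k$, of mass at most $2K_3b_k$, supported on $\beta\leq3/\sqrt{t_k}$. Let $\nu_k'$ be its image under $\lambda\mapsto2\lambda$, that is, under $\beta\mapsto2\beta/(1+\beta^2)$. With $\eta\in(0,1)$ chosen below, define
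\begin{equation*}
\mu(d\beta)=2\eta\beta^2\sum_k(\nu_k+\nu_k')(d\beta).
\end{equation*}

\paragraph{Step 2: its budget.} For $t\geq1$ we have $1-(1-\beta^2)^{t/2}\leq\min\{1,\beta^2t\}$. Hence
\begin{equation*}
B_\mu(t)\leq288K_3\eta\sum_kb_k\min\{1,t/t_k\}.
\end{equation*}
The terms with $b_k\leq B(t)$ sum to at most $2B(t)$. For the others, $t_k>t$ and $b_k\leq B(t_k)\leq B(t)(t_k/t)^\gamma$, so
\begin{equation*}
b_kt/t_k\leq B(t)\left(B(t)/b_k\right)^{1/\gamma-1}.
\end{equation*}
These terms sum to at most $B(t)/(1-2^{1-1/\gamma})$. So some $\eta$ depending only on $\gamma$ gives $B_\mu\leq B$. In particular, $|\mu|=B_\mu(2)$ is finite.

\paragraph{Step 3: its wealth.} Take a promise in group $k$. Let $r'=r+4\log(1/\eta)/\theta$, and suppose $r'\leq T$. We claim that for all $\lambda\geq0$,
\begin{equation}\label{eq:boost}
L_\lambda(T,r)\leq\eta^{-2}+\eta\left[L_\lambda(T,r')+L_{2\lambda}(T,r')\right].
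\end{equation}
If $\lambda\geq\theta/4$, then $L_\lambda(T,r)\leq\eta L_\lambda(T,r')$. Otherwise,
\begin{equation*}
\log L_{2\lambda}(T,r')\geq2\lambda r-2\lambda^2T\geq\tfrac32\lambda r\geq\tfrac32\log L_\lambda(T,r),
\end{equation*}
and we use $w\leq\eta^{-2}+\eta w^{3/2}$ for $w\geq0$. The endpoint $\beta=1$ needs no argument, since $M_1(T,r)=0$.

Integrate (\ref{eq:boost}) against $\nu_k$ and use $M_{-\beta}\geq0$. This shows that group $k$ contributes at least $h-(\eta^{-2}+4\eta)|\nu_k|$ to $V_\mu(T,r')$. The other groups contribute at least $-B_\mu(T)$. Also, $|\nu_k|\leq2K_3B(\theta^{-2})\leq2K_3B(T)$. Since $V_\mu(T,\cdot)$ is nondecreasing on $[0,T]$, for a large enough $K$ we get
\begin{equation*}
V_\mu(T,y)\geq h-KB(T)\quad\text{for all }y\in[r',T].
\end{equation*}

\paragraph{Step 4: all promises.} A promise with $h\leq0$ is matched because $V_\mu\geq-B$. Let $h>0$. If $z\geq z_0$, then
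\begin{equation*}
r'-s=\sqrt T\,\frac{p\log z+D+4+4\log(1/\eta)}z\leq\Delta_p(T,z)
\end{equation*}
for large $K$. If $z<z_0$, replace $s$ by $z_0\sqrt T$. The result is still a promise, and its $r'$ is at most $K\sqrt T/(1+z_0)\leq\Delta_p(T,z)$ for large $K$. In both cases, $s+\Delta_p(T,z)\leq y\leq T$ implies that the promise is regular and that $y\in[r',T]$, so Step 3 applies. All requirements on $K$ depend only on $\gamma$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
The martingale $\alpha^{-1}\P(\exists T:X_T\geq f(T)\mid\xi_1,\ldots,\xi_t)-1$ starts at $0$, so it is the wealth of a policy on $\pm1$ coins. This policy has budget $1$ and makes the promises $(T,1,f(T),1/\alpha-1)$. Take $\mu$ from Theorem~\ref{thm:bet} with $p=1$, and run Algorithm~\ref{alg} with the increments of $Y$ as coins. By Lemma~\ref{lem:wealth}, $1+\wel_T$ is a nonnegative martingale, and it reaches $1/\alpha-K$ on the stated event. Apply Ville's inequality.
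\end{proof}

\section{Detail on unconstrained OLO}\label{app:olo}

\begin{proof}[Proof of Theorem~\ref{thm:olo}]
Take $\mu$ from Theorem~\ref{thm:bet}. Fix $T$ and $u$, and write $R=R(T,u)$, $s_0=R/\norm u$ and $\Delta=\Delta_2(T,s_0/\sqrt T)$. For every $s\geq s_0$, the tuple $(T,u/\norm u,s,\norm us-R)$ is a promise.

Let $y\in[0,T]$. If $y\leq s_0+\Delta$, then $\norm uy-V_\mu(T,y)\leq R+\norm u\Delta+B(T)$. Otherwise, use the promise with $s=y-\Delta$. Since $K\geq2$, the function $\Delta_2(T,\cdot)$ is nonincreasing, so Theorem~\ref{thm:bet} gives $V_\mu(T,y)\geq\norm u(y-\Delta)-R-KB(T)$. Take the supremum over $y$ and apply Lemma~\ref{lem:wealth}.

If $R$ depends only on $\norm u$, fix a unit vector $e$, use the promises given by the comparators $\norm ue$, and argue with $\Delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part 1.} Fix $z\geq3$ and let $T$ be large. Put $\phi(s)=(|s|-z\sqrt T)_+$ and $u=1/\E\phi(X_T)$. Following Cover, bet the discrete derivative of the convex potential $u\E\phi(s+X_{T-t})-1$ until time $T$, and bet $0$ afterwards. This algorithm has budget $1$ and $\reg_T(\pm u)\leq1+uz\sqrt T$. Take this as $R(T,\pm u)$, and let $R=\infty$ elsewhere.

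A standard Gaussian $G$ satisfies $\E(|G|-z)_+\leq\sqrt{2/\pi}\,z^{-2}e^{-z^2/2}$. By the central limit theorem, $u\sqrt T\geq1.2z^2e^{z^2/2}$ for large $T$.

If Algorithm~\ref{alg} has budget $1$, then $B_\mu(2n)\leq1$ for all $n$ by the equality case of Lemma~\ref{lem:wealth}. So $\mu(\{0\})=0$ and $\int\beta^{-2}\mu(d\beta)\leq1$, which gives $V_\mu\leq\hat L$. Choose $y\in\lat_T$ with $y/\sqrt T\to z+(\log z)/z$. Then $\hat L(T,y)\to\exp((z+(\log z)/z)^2/2)\leq1.1ze^{z^2/2}$. For large $T$, on $\pm1$ coins with sum $y$, Algorithm~\ref{alg} therefore has
\begin{equation*}
\reg_T(u)=uy-V_\mu(T,y)\geq u\sqrt T\left(z+\frac{\log z-2}z\right).
\end{equation*}
Additive constants are negligible compared with $u\sqrt T/z$. Letting $z\to\infty$ proves the claim.

\emph{Part 2.} In rounds $2^k,\ldots,2^{k+1}-1$, run a fresh copy of the algorithm behind (\ref{eq:zcp}) with $C=2^{k/2}/2$. Summing (\ref{eq:zcp}) gives the budget $T$, and a bound $R$ with $R(T,\ell\sqrt T)=O(T\ell\sqrt{\log\ell})$ for $\ell\geq2$.

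Fix $\mu$ and $y>0$, and take $s_T\in\lat_T$ with $s_T/\sqrt T\to y$. The integrand of $V_\mu(T,s_T)/T$ is bounded above, uniformly in $\beta$ and large $T$. Indeed, it is at most $\hat L(T,s_T)$ for $\beta\geq T^{-1/2}$, and at most $(\cosh(\lambda s_T)-1)/(\beta^2T)$ otherwise. It tends to $0$ for $\beta>0$, and to $(y^2-1)/2$ for $\beta=0$. By the reverse Fatou lemma, $\limsup_TV_\mu(T,s_T)/T\leq|\mu|y^2/2$.

Take $y=\ell/(1+|\mu|)$. The worst-case regret of Algorithm~\ref{alg} against $\ell\sqrt T$ is then at least $(1-o(1))T\ell^2/(2+2|\mu|)$. Let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
First let $d=1$ and $U=|u|$. For $\beta=\tanh\lambda$, let $\omega=\lambda/(1+\lambda)$. Split one unit of capital equally between two bettors who wager the constant fractions $\omega$ and $-\omega$. Their combined bet is $O(\beta^2)$ as $\beta\to0$, so we can mix these pairs against $\mu(d\beta)/\beta^2$, taking limits at $\beta\in\{0,1\}$.

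Since $(\log(1+x)-x)/x^2$ is increasing, every $|c|\leq1$ satisfies
\begin{equation*}
\log(1+\omega c)\geq\omega c-c^2\left[\log(1+\lambda)-\frac\lambda{1+\lambda}\right]\geq\omega c-c^2\kappa(\lambda).
\end{equation*}
The last step follows by comparing derivatives, as $\lambda/(1+\lambda)^2\leq\tanh\lambda$. So each pair holds at least $\cosh(\omega S_n)e^{-T\kappa(\lambda)}$ at time $n$.

Let $\delta=8\rho/(UT)$. It lies in $(0,1]$, since $\rho\geq U-V_\mu(T,1)\geq U$. For $s\geq0$, let
\begin{equation*}
H(s)=\int_{\lambda\leq\delta}\left[\cosh(\lambda s)e^{-T\kappa(\lambda)}-1\right]\frac{\mu(d\beta)}{\beta^2}.
\end{equation*}
Then $\wel_n\geq H(|S_n|/(1+\delta))-B_\mu(T)$.

For $\lambda>\delta$ we have $\kappa(\lambda)/\lambda\geq\delta/4$. So the terms of $V_\mu(T,s)$ omitted from $H$ are nonpositive for $s\leq s_1:=\delta T/4=2\rho/U$. Hence $H(s)\geq V_\mu(T,s)\geq Us-\rho$ on $[0,s_1]$.

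Since $H$ is convex in $s^2$ and $H(0)\leq0$, we have $H(ks)\geq k^2H(s)$ for $k\geq1$. In particular $H'(s_1)\geq2H(s_1)/s_1\geq U$, so $H(s)\geq Us-\rho$ for all $s\geq0$. With $k=1+\delta$,
\begin{equation*}
H(s/k)\geq k^2H(s/k^2)\geq Us-k^2\rho\geq Us-\rho-3\delta\rho.
\end{equation*}
This proves the bound for $d=1$, without the term $2U\sqrt{2T}$.

For general $d$, use the polar decomposition of \cite[Theorem~2]{co}. It gives the scalar learner coins of size at most $\norm{g_t}$, and adds $\norm u$ times the regret of a learner on the unit ball. Gradient descent with adaptive step sizes makes the latter regret at most $2\sqrt{2T}$.
\end{proof}

\end{document}
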